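\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Exp}{\operatorname{Exp}}

\begin{document}
\title{Mean-Preserving Noise and the Exercise Threshold of Logconcave Stopping Problems for L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how added risk moves the exercise threshold of a perpetual discounted stopping problem. The underlying is a L\'evy process with arbitrary jumps, and the payoff is continuous, nonnegative, nondecreasing, and logconcave. We compute the response of the ascending Wiener--Hopf factor to the Gaussian variance and deduce, through the expected supremum representation, that increased volatility never lowers the threshold. No further assumption is needed when the added noise has mean zero. When the noise preserves the mean of an exponential price instead, we assume that this mean grows at most at the discount rate. Conversely, every mean-preserving L\'evy noise with jumps strictly lowers the threshold of some problem in the class. An example shows that increased volatility can raise the threshold while decreasing the value.
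\end{abstract}

\section{Introduction}

A classical lesson of the theory of irreversible investment is that volatility postpones exercise. The standard explanation is that volatility increases the value of waiting and thereby enlarges the continuation region. Alvarez and Matom\"aki \cite{AlMa} describe this effect through the representation of the value as an expected supremum (cf.\ \cite{BaElKa,ChSaTa,FoKn}). For a linear diffusion with increasing fundamental solution $\psi$ and an exercise payoff $g$, their representing function is
\begin{align}\label{diffusion}
\hat f(x)=g(x)-\frac{\psi(x)}{\psi'(x)}g'(x),
\end{align}
and the exercise threshold is the point where $\hat f$ changes sign. By Theorem 3.5 of \cite{AlMa}, if $g$ is nondecreasing and $\psi$ is convex, then increased volatility lowers $\hat f$ and stochastically increases the supremum at an independent exponential time. The payoff need not be convex. The argument does, however, require the running supremum to be continuous. In this study we ask what remains of these conclusions when the underlying can jump over the threshold, and which kinds of added risk then postpone exercise.

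The general comparison results known to us are of two types. Those of the first type exclude upward jumps. They cover diffusions \cite{Al03} and spectrally negative jump diffusions, for which both higher volatility and a higher intensity of compensated jumps postpone exercise when $\psi$ is convex (Theorems 5.1 and 5.2 in \cite{AlMaRa}). Those of the second type allow jumps in both directions but require a convex payoff \cite{BeJe,EkTy,Pham}. In both cases the added risk increases the value. Neither type covers a capped call or a bounded utility of the proceeds in the presence of upward jumps, where the shape of the payoff beyond the threshold matters.

The natural class of payoffs for our question has been identified in earlier work. Lin and Yao \cite{LiYa} proved that right-continuous, nondecreasing, logconcave payoffs lead to single boundary problems for every L\'evy process. Hsiau, Lin, and Yao \cite{HsLiYa} proved that monotonicity and logconcavity are necessary already for the family of Brownian motions with drift. The associated representing function is obtained from the Wiener--Hopf factorization (cf.\ \cite{ChSaTa,DeLeUt,Surya}).

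Our main finding is that {\em an independent mean-preserving L\'evy noise never lowers the threshold, whatever the underlying L\'evy process and the continuous, nondecreasing, logconcave payoff, if and only if the noise is Brownian}. The preserved mean may be that of the process itself or that of its exponential. In the exponential case we consider processes whose expected growth rate does not exceed the discount rate, which corresponds to the convexity of $\psi$. The converse part applies also to noises with only downward jumps, in contrast with the spectrally negative setting of \cite{AlMaRa}.

The Brownian part cannot be proved by comparing values, since we show that volatility can decrease the value. We instead differentiate the ascending Wiener--Hopf factor with respect to the Gaussian variance. The derivative contains a kernel which is nonnegative because a resolvent density is maximal at the origin. For logconcave payoffs this results in a linear differential inequality for $\hat f$, which determines the direction in which its sign can change.

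The study is organized as follows. Section two introduces the dynamics, the stopping problem, and three auxiliary results. Section three proves the main findings. Section four treats geometric dynamics and transfers, the example of a decreasing value, and optimal entry. Section five concludes, and the auxiliary results are proved in the appendices.

\section{Problem Formulation}

\subsection{Underlying Stochastic Dynamics}

Fix a discount rate $r>0$. Let $X$ be a real-valued L\'evy process with $X_0=0$ and L\'evy measure $\Pi$, and let $T\sim\Exp(r)$ be independent of all processes considered. We write
$$
M=\sup_{t\leq T}X_t,\qquad I=\inf_{t\leq T}X_t,\qquad \kappa(\lambda)=\frac{1}{\E[e^{-\lambda M}]}.
$$
By the right-continuity of paths, $\p[M<\varepsilon]>0$ and $\p[I>-\varepsilon]>0$ for all $\varepsilon>0$.

We use the Wiener--Hopf factorization in the following form (see Section 45 in \cite{Sato} and Chapter 6 in \cite{Ky}). The variable $X_T$ is distributed as the sum of independent copies of $M$ and $I$, and
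\begin{align}
\log\kappa(\lambda)&=\int_0^\infty e^{-rt}\,\E\big[1-e^{-\lambda X_t^+}\big]\frac{dt}{t},\label{spitzer}\\
\kappa(\lambda)&=1+D\lambda+\int_{(0,\infty)}(1-e^{-\lambda y})\Lambda(dy).\label{ladder}
\end{align}
Here $D\geq 0$ and $\Lambda$ are the drift and the L\'evy measure of the ladder height process of $X$ killed at $T$, normalized to have unit killing rate. Put $\bar\Lambda(z)=\Lambda((z,\infty))$ and define on $[0,\infty)$ the measure
$$
\rho(dz)=D\,\delta_0(dz)+\bar\Lambda(z)dz.
$$
A tilde denotes the Laplace transform over $[0,\infty)$, so that $\kappa(\lambda)=1+\lambda\tilde\rho(\lambda)$. Comparing Laplace transforms shows that
\begin{align}\label{renewal}
\big(\rho*\p[M\in\cdot\,]\big)(dz)=\p[M>z]\,dz\quad\text{on }[0,\infty).
\end{align}
In particular, the total mass of $\rho$ is $\E[M]$.

To treat arithmetic and geometric models together, we fix a constant $\theta\geq0$. The price corresponding to the state $x$ is $e^{\theta x}$ if $\theta>0$ and $x$ if $\theta=0$. A L\'evy process $Z$ is a {\em mean-preserving noise} if
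$$
\E[e^{\theta Z_1}]=1\quad(\theta>0),\qquad\qquad \E[Z_1]=0\quad(\theta=0).
$$
We denote by $\mathcal X$ the class of L\'evy processes satisfying the growth condition
\begin{align}\label{growth}
\E[e^{\theta X_1}]\leq e^r.
\end{align}
For $\theta=0$ this class contains all L\'evy processes. In a sum $X+Z$ the terms are always independent, so adding a mean-preserving noise does not lead out of $\mathcal X$.

The mean-preserving noises with continuous paths are
$$
Z^v_t=\sqrt{2v}\,W_t-\theta vt,\qquad v\geq0,
$$
where $W$ is a standard Brownian motion. Increased volatility means an increase of $v$ in $X^v=X+Z^v$. We attach the index $v$ to all objects associated with $X^v$.

\subsection{The Optimal Stopping Problem and Auxiliary Results}

Let $\mathcal C$ be the class of continuous, nondecreasing, logconcave functions $g:\R\to[0,\infty)$ which are not identically zero. For $g\in\mathcal C$ we write $\{g>0\}=(x_g,\infty)$, where $x_g\geq-\infty$, and let $g'$ be the right derivative. The ratio $\alpha=g'/g$ is nonnegative, nonincreasing, and right-continuous on $(x_g,\infty)$. We consider the problem
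$$
V(x)=\sup_\tau\E\big[e^{-r\tau}g(x+X_\tau);\tau<\infty\big].
$$
Its stopping region and exercise threshold are
$$
\Gamma=\{x>x_g:V(x)=g(x)\},\qquad y^\ast=\inf\Gamma\in[-\infty,\infty].
$$
The {\em representing function} is defined for $x>x_g$ by
\begin{align}\label{rep}
\begin{split}
\hat f(x)&=g(x)-\int_{[0,\infty)}g'(x+z)\rho(dz)\\
&=g(x)-Dg'(x)-\int_{(0,\infty)}\big(g(x+y)-g(x)\big)\Lambda(dy),
\end{split}
\end{align}
where the value $-\infty$ is allowed. Its positive part $\hat f^+$ is extended by zero to $(-\infty,x_g]$. In the absence of upward jumps $\Lambda$ vanishes, and \eqref{rep} takes the local form \eqref{diffusion}.

Our first lemma is in substance known from \cite{ChSaTa,DeLeUt,LiYa,Surya}. We prove it in the form needed here, without integrability conditions.

\begin{lemma}\label{lem:stop}
(A) For $g\in\mathcal C$ the ratio $\hat f/g$ is nondecreasing and right-continuous, and
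$$
\Gamma=\{x>x_g:\hat f(x)\geq0\}.
$$
If $g$ is bounded, then $V(x)=\E[\hat f^+(x+M)]$ for all $x\in\R$.\\
(B) If $X\in\mathcal X$ and $\theta>0$, then $\int e^{\theta z}\rho(dz)\leq1/\theta$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The second lemma is Vigon's identity \cite{Vigon} for the process killed at $T$.

\begin{lemma}\label{lem:vigon}
For every nonnegative Borel function $\chi$ vanishing on $(-\infty,0]$,
$$
\int\chi(y)\Lambda(dy)=\frac1r\,\E\int\chi(I+y)\Pi(dy).
$$
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

For $v>0$ the variable $X^v_t$ has a smooth density $p^v_t\leq(4\pi vt)^{-1/2}$, obtained by convolution with a Gaussian kernel. The resolvent density
$$
u_v(x)=\int_0^\infty e^{-rt}p_t^v(x)dt
$$
is therefore continuous and bounded by $(4rv)^{-1/2}$. In particular, $v\mapsto u_v(0)$ is locally integrable on $[0,\infty)$. Our analysis rests on the kernel
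\begin{align}\label{kernel}
k_v(z)=\int_{(z,\infty)}\big(u_v(0)-u_v(z-y)\big)\Lambda_v(dy),\qquad z>0.
\end{align}

\begin{lemma}\label{lem:kernel}
Let $X\in\mathcal X$ and $v>0$.\\
(A) We have $u_v(x)\leq e^{-\theta x^+}u_v(0)$ for all $x\in\R$. Consequently, $u_v(0)>0$ and $0\leq k_v\leq u_v(0)\bar\Lambda_v$.\\
(B) For all $\lambda>0$,
$$
\kappa_v(\lambda)\tilde u_v(\lambda)=u_v(0)\tilde\rho_v(\lambda)-\tilde k_v(\lambda).
$$
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\section{The Impact of Increased Risk}

\subsection{Problem Setting}

When two processes are compared, we indicate the process by a subscript. The question raised in the introduction has two parts.

\begin{problem}\label{problem}
(A) Is the threshold $y_v^\ast$ nondecreasing in $v$ for all $X\in\mathcal X$ and $g\in\mathcal C$?\\
(B) Which mean-preserving noises $Z$ satisfy $y^\ast_{X+Z}\geq y^\ast_X$ for all $X\in\mathcal X$ and $g\in\mathcal C$?
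\end{problem}

Without upward jumps $\rho_v$ is a point mass, and part (A) concerns the monotonicity of the single number $D_v$. With upward jumps there is a competing effect. By Lemma \ref{lem:vigon}, we have $\bar\Lambda(z)=r^{-1}\E[\Pi((z-I,\infty))]$, so a deeper infimum removes mass from $\rho$ on $(0,\infty)$. We need to weigh this loss against the gain at the origin.

\subsection{Brownian Noise}

We begin with an exact formula for the response of $\rho_v$. The class $C^1_c([0,\infty))$ below consists of the continuously differentiable functions on $[0,\infty)$ which vanish for large arguments.

\begin{proposition}\label{prop:derivative}
Let $X\in\mathcal X$ and $h\in C_c^1([0,\infty))$. Then $F(v)=\int h(z)\rho_v(dz)$ is absolutely continuous on compact subintervals of $[0,\infty)$, and for almost all $v$
\begin{align}\label{derivative}
F'(v)=u_v(0)\big(h(0)-\theta F(v)\big)+\int_0^\infty\big(\theta h(z)-h'(z)\big)k_v(z)dz.
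\end{align}
\end{proposition}
\begin{proof}
Let $\lambda>0$ and $\phi(x)=1-e^{-\lambda x^+}$. The density $p^v_t$ inherits from the Gaussian kernel the equation $\partial_vp^v_t=t(\partial_x^2+\theta\partial_x)p^v_t$. Integration by parts gives, for $v>0$,
$$
\frac{\partial}{\partial v}\E[\phi(X^v_t)]=t\Big(\lambda p^v_t(0)-\lambda(\lambda+\theta)\int_0^\infty e^{-\lambda x}p^v_t(x)dx\Big).
$$
The right-hand side is bounded in absolute value by a constant multiple of $\sqrt{t/v}$, and $\E[\phi(X_t^v)]$ is continuous at $v=0$. We may thus apply Fubini's theorem in \eqref{spitzer}, obtaining
\begin{align}\label{logkappa}
\log\frac{\kappa_v(\lambda)}{\kappa_0(\lambda)}=\lambda\int_0^v\big(u_s(0)-(\lambda+\theta)\tilde u_s(\lambda)\big)ds.
\end{align}
Since $\kappa_v=1+\lambda\tilde\rho_v$, part (B) of Lemma \ref{lem:kernel} yields
\begin{align*}
\frac{\partial}{\partial v}\tilde\rho_v(\lambda)
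&=u_v(0)\big(1+\lambda\tilde\rho_v(\lambda)\big)-(\lambda+\theta)\big(u_v(0)\tilde\rho_v(\lambda)-\tilde k_v(\lambda)\big)\\
&=u_v(0)\big(1-\theta\tilde\rho_v(\lambda)\big)+(\lambda+\theta)\tilde k_v(\lambda).
\end{align*}
This proves the claim for $h(z)=e^{-\lambda z}$ and for linear combinations of such functions.

A function $h\in C_c^1([0,\infty))$ can be written as $h(z)=e^{-z}H(e^{-z})$ with $H\in C^1([0,1])$. Approximating $H$ by polynomials in $C^1([0,1])$ produces linear combinations $h_n$ of exponentials such that
\begin{align}\label{approx}
|h_n(z)-h(z)|+|h_n'(z)-h'(z)|\leq\varepsilon_ne^{-z},\qquad\varepsilon_n\to0.
\end{align}
By \eqref{logkappa}, $\tilde\rho_v(1)$ is locally bounded in $v$. Moreover, $\tilde k_v(1)\leq u_v(0)\tilde\rho_v(1)$, and $u_v(0)$ is locally integrable. Hence the integrated form of \eqref{derivative} passes from $h_n$ to $h$.
\end{proof}

Because $k_v$ is nonnegative, an upper bound for $h'/h$ is enough to bound \eqref{derivative} from below. Logconcavity provides such a bound for $h=g'(x+\cdot)$, and this solves part (A) of Problem \ref{problem}.

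\begin{theorem}\label{thm:main}
Let $X\in\mathcal X$, $g\in\mathcal C$, $0\leq v<w$, and $x>x_g$. Put $U=\int_v^wu_s(0)ds$.\\
(A) If $\alpha(x)\geq\theta$, then $\hat f_w(x)\leq e^{-\alpha(x)U}\hat f_v(x)$.\\
(B) If $\alpha(x)<\theta$, then $0<\hat f_w(x)\leq\hat f_v(x)$.\\
Consequently,
$$
\hat f_w^+\leq\hat f_v^+,\qquad\Gamma_w\subset\Gamma_v,\qquad y_w^\ast\geq y_v^\ast.
$$
\end{theorem}
\begin{proof}
Let $a=\alpha(x)\vee\theta$. If $a=0$, then $g$ is constant on $[x,\infty)$ and $\hat f_v(x)=\hat f_w(x)=g(x)$. We therefore assume that $a>0$.

Consider first a nonnegative $h\in C_c^1([0,\infty))$ with $h'\leq ah$. The two bounds for $k_s$ in Lemma \ref{lem:kernel} give
$$
\int_0^\infty(\theta h-h')k_s\,dz\geq-(a-\theta)\int_0^\infty hk_s\,dz\geq-(a-\theta)u_s(0)F(s).
$$
Proposition \ref{prop:derivative} then shows that $F'(s)\geq u_s(0)\big(h(0)-aF(s)\big)$ almost everywhere. Integrating this linear inequality yields
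\begin{align}\label{gronwall}
h(0)-aF(w)\leq e^{-aU}\big(h(0)-aF(v)\big).
\end{align}

Now take $h(z)=g'(x+z)$. The function
$$
m(z)=e^{-az}h(z)=g(x)\alpha(x+z)\exp\Big(\int_0^z\big(\alpha(x+s)-a\big)ds\Big)
$$
is nonnegative, nonincreasing, and right-continuous on $[0,\infty)$. Let $\omega$ be a smooth probability density with compact support in $(0,1)$, and let $\zeta\in C_c^1([0,\infty))$ be nonincreasing and equal to one near the origin. Define
\begin{align}\label{mollify}
h_n(z)=e^{az}\zeta(z/n)\int_0^1m(z+s/n)\,\omega(s)ds.
\end{align}
These functions are nonnegative, belong to $C_c^1([0,\infty))$, satisfy $h_n'\leq ah_n$, and increase to $h$ at every point of $[0,\infty)$. By monotone convergence \eqref{gronwall} holds for $h$, with $F(s)=g(x)-\hat f_s(x)\in[0,\infty]$.

If $a=\alpha(x)$, then $h(0)=ag(x)$, and dividing \eqref{gronwall} by $a$ proves (A). If $a=\theta>\alpha(x)$, then $h(z)\leq h(0)e^{\theta z}$, so part (B) of Lemma \ref{lem:stop} gives $\theta F(s)\leq h(0)$ for all $s$. Both sides of \eqref{gronwall} are thus nonnegative, and
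$$
F(v)\leq F(w)\leq g'(x)/\theta<g(x).
$$
This proves (B). In either case $\hat f_w(x)\geq0$ implies $\hat f_v(x)\geq\hat f_w(x)$. The remaining claims follow from part (A) of Lemma \ref{lem:stop}.
\end{proof}

Apart from \eqref{growth}, Theorem \ref{thm:main} places no condition on the jumps. The payoff may have kinks, and the initial process need not have a Gaussian component, so smooth fit plays no role. The constant $U$ has a simple meaning when $\theta=0$ and the suprema are integrable. Dividing \eqref{logkappa} by $\lambda$ and letting $\lambda\downarrow0$ shows that it is then the increase in the expected supremum, $U=\E[M_w]-\E[M_v]$.

\subsection{Noise with Jumps}

We next show that the conclusion fails as soon as the noise has jumps, however small or rare they are and however large its Gaussian component is.

\begin{theorem}\label{thm:converse}
Let $Z$ be a mean-preserving noise with a nonzero L\'evy measure $\nu$. Then there are a process $X\in\mathcal X$ and a bounded payoff $g\in\mathcal C$ for which $y^\ast_{X+Z}<y^\ast_X$.
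\end{theorem}
\begin{proof}
By Lemma \ref{lem:stop}, it suffices to find $X$ and $g$ with $g(0)>0$ and
\begin{align}\label{goal}
\hat f_X(0)<0<\hat f_{X+Z}(0),
\end{align}
since then $y^\ast_{X+Z}\leq0<y^\ast_X$.

{\em Case 1: $Z$ has upward jumps.} Choose $c>0$ with $\nu((2c,\infty))>0$. Let $X_t=bt$ with $b>0$, so that $\rho_X=(b/r)\delta_0$, and let $I$ be the infimum associated with $X+Z$. Lemma \ref{lem:vigon} gives
\begin{align}\label{tailmass}
\rho_{X+Z}([c,\infty))=\frac1r\,\E\int(I+y-c)^+\nu(dy)>0.
\end{align}
We claim that $b$ can be chosen so that $X\in\mathcal X$ and
\begin{align}\label{gap}
\int_{[0,c)}e^{\theta z}\rho_{X+Z}(dz)<\frac br.
\end{align}
If $\theta>0$, take $b=r/\theta$ and combine \eqref{tailmass} with part (B) of Lemma \ref{lem:stop}. If $\theta=0$, then $|I|$ is dominated by $\sup_{t\leq T}|Z_t|$, which is integrable (cf.\ Theorem 25.18 in \cite{Sato}). The factorization shows that $\rho_{X+Z}$ has total mass $b/r-\E[I]$. As $b\to\infty$, we have $I\uparrow0$ almost surely. Hence $\E[I]\to0$ while \eqref{tailmass} does not decrease, and \eqref{gap} holds for large $b$.

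Choose $A$ strictly between the two sides of \eqref{gap} and put
$$
g(x)=\Big(A+\int_0^{x\wedge c}e^{\theta z}dz\Big)^+.
$$
Since $\theta A<1$, this capped call belongs to $\mathcal C$. For any process we have $\hat f(0)=A-\int_{[0,c)}e^{\theta z}\rho(dz)$, and \eqref{goal} follows.

{\em Case 2: $Z$ has only downward jumps.} Let $2v\geq0$ be the Gaussian variance of $Z$, and write
$$
\eta(\lambda)=\log\E[e^{\lambda Z_1}]=v\lambda(\lambda-\theta)+j(\lambda),\qquad\lambda\geq0.
$$
The function $j$ is strictly convex, $j(0)=0$, and $j(\lambda)=o(\lambda^2)$ as $\lambda\to\infty$. Since $Z$ is mean-preserving, both $j(a)/a$ and $\eta(a)/a$ tend to zero as $a\downarrow\theta$. The ratio $j(\lambda)/\lambda$ is strictly increasing, so $j(\lambda)\to\infty$. We can therefore choose $\beta>\theta$ with $j(\beta)>r$ and put
$$
b=\frac{\eta(\beta)-r}{\beta}>v(\beta-\theta).
$$

Let $J_0$ and $J_1$ be the infima over $[0,T]$ of $-bt$ and $Z_t-bt$, respectively, and let $\varphi_i(\lambda)=\E[e^{\lambda J_i}]$. The process $Z_t-bt$ has no upward jumps, and its Laplace exponent equals $r$ at $\beta$. Its supremum over $[0,T]$ is therefore $\Exp(\beta)$-distributed, and (see Section 8.1 in \cite{Ky})
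$$
\varphi_0(\lambda)=\frac{r}{r+b\lambda},\qquad\varphi_1(\lambda)=\frac{r(1-\lambda/\beta)}{r+b\lambda-\eta(\lambda)},\quad\lambda\neq\beta.
$$
As $\lambda\to\infty$, the ratio $\varphi_1/\varphi_0$ tends to $b/(v\beta)$, read as $\infty$ if $v=0$. This limit exceeds $1-\theta/\beta$. Fix $\lambda>\beta$ such that
\begin{align}\label{lambda}
\varphi_1(\lambda)>(1-\theta/\beta)\varphi_0(\lambda).
\end{align}

For $a\in(\theta,\beta)$ define
$$
G(x)=e^{a(x\wedge0)}-\frac a\lambda e^{\lambda(x\wedge0)}.
$$
On $(-\infty,0]$ the function $\log G(x)=ax+\log(1-\frac a\lambda e^{(\lambda-a)x})$ is concave, and its derivative vanishes at zero. Thus $G$ is a positive and bounded member of $\mathcal C$. A direct computation gives
$$
\frac{\E[G(J_1)]-(1-a/\beta)\E[G(J_0)]}{a}
=\frac{\eta(a)}{a}\,\frac{\varphi_0(a)\varphi_1(a)}{r}-\frac{\varphi_1(\lambda)-(1-a/\beta)\varphi_0(\lambda)}{\lambda}.
$$
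By \eqref{lambda}, the right-hand side has a negative limit as $a\downarrow\theta$. Fix $a$ for which it is negative. Taking $\gamma$ slightly larger than $1/\E[G(J_0)]$ then gives
\begin{align}\label{gamma}
\gamma\,\E[G(J_0)]>1>\frac a\beta+\gamma\,\E[G(J_1)].
\end{align}

For $L>0$ let
$$
g(x)=G(x-L),\qquad X_t=LN_t-bt,
$$
where $N$ is a Poisson process with intensity $q=r\gamma G(-L)\leq r\gamma e^{-aL}$. Since $a>\theta$, we have $X\in\mathcal X$ for large $L$. For each of the processes $X$ and $X+Z$, Lemma \ref{lem:vigon} shows that $\Lambda$ is the restriction of $(q/r)\p[L+I\in\cdot\,]$ to $(0,\infty)$. Therefore \eqref{rep} becomes
$$
\frac{\hat f(0)}{g(0)}=1-D\,\frac{G'(-L)}{G(-L)}-\gamma\,\E\big[(G(I)-G(-L))^+\big].
$$

Let $L\to\infty$. Then $G(-L)\to0$, $G'(-L)/G(-L)\to a$, and $\p[N_T>0]\to0$. The laws of $M$ and $I$ thus converge in total variation to those associated with $-bt$ and $Z_t-bt$, respectively. The mass of $\Lambda$ is at most $q/r\to0$. Evaluating \eqref{ladder} at one therefore shows that $D_X\to0$ and $D_{X+Z}\to1/\beta$. Consequently,
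$$
\frac{\hat f_X(0)}{g(0)}\to1-\gamma\,\E[G(J_0)],\qquad
\frac{\hat f_{X+Z}(0)}{g(0)}\to1-\frac a\beta-\gamma\,\E[G(J_1)].
$$
By \eqref{gamma}, the inequalities \eqref{goal} hold for large $L$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:converse} together solve part (B) of Problem \ref{problem}.

\begin{corollary}\label{cor:char}
Fix $r>0$ and $\theta\geq0$. A mean-preserving noise $Z$ satisfies $y^\ast_{X+Z}\geq y^\ast_X$ for all $X\in\mathcal X$ and $g\in\mathcal C$ if and only if $Z_t=\sqrt{2v}\,W_t-\theta vt$ for some $v\geq0$.
\end{corollary}

The proof of Theorem \ref{thm:converse} uses only bounded payoffs and processes consisting of a drift and upward jumps of at most one size. This small family is thus enough to distinguish Brownian noise from all other mean-preserving L\'evy noises.

\section{Illustrations and Extensions}

We give three illustrations. The first translates our findings to geometric dynamics and to the transfers of \cite{AlMa}. The second shows which conclusions of the diffusion theory are lost. The third shows what survives of the comparison of suprema and applies it to optimal entry.

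\subsection{Geometric Dynamics and Transfers}

Consider a price satisfying
$$
dS_t=S_{t-}\Big(\mu\,dt+\sigma\,dW_t+\int_{(-1,\infty)}z\,\mathcal N(dt,dz)\Big),
$$
where $\mathcal N$ is a compensated Poisson random measure whose L\'evy measure integrates $|z|\wedge z^2$. This extends the model of Section 4.5 in \cite{AlMa} to jumps of both signs. With $\theta=1$, $v=\sigma^2/2$, and $X^v=\log(S/S_0)$, condition \eqref{growth} reads $\mu\leq r$. The class $\mathcal C$ corresponds to nondecreasing payoffs with nonincreasing price elasticity. Examples are
$$
\min\{(s-K)^+,C\},\qquad\big((s-K)^+\big)^\gamma,\qquad(\log s)^+,
$$
where $K,C,\gamma>0$. If $\mu\leq r$, Theorem \ref{thm:main} shows that the optimal exercise price of each such payoff is nondecreasing in $\sigma$.

The growth condition cannot be omitted even without jumps. In that case $\rho=\delta_0/\varrho$, where $\varrho$ is the positive root of $\frac12\sigma^2\varrho(\varrho-1)+\mu\varrho=r$. If $\mu>r$, then $\varrho<1$ and $\varrho$ increases with $\sigma$. The threshold $y^\ast=1/\varrho$ of the payoff $g(x)=x^+$ then decreases.

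Suppose next that a planner charges a tax $K$ at exercise, as in Section 4.1 of \cite{AlMa} (cf.\ also \cite{BaBa}). Let $X\in\mathcal X$, $g\in\mathcal C$, and $0\leq K<g(y)$. The payoff $(g-K)^+$ belongs to $\mathcal C$, and its representing function is $\hat f_v-K$. By Lemma \ref{lem:stop}, exercise at $y$ is optimal if and only if $K\leq\hat f_v(y)$. Theorem \ref{thm:main} shows that this critical tax is nonincreasing in volatility for as long as it is nonnegative.

\subsection{A Higher Threshold with a Lower Value}

Let $\theta=0$ and $r=1$, and let $X=N$ be a Poisson process with unit intensity and first jump time $T_1$. Then $\p[M_0\geq1]=1/2$. On each of the events
$$
\{N_T=0\}\qquad\text{and}\qquad\Big\{N_T=1,\ \sup_{T_1\leq t\leq T}W_t<0\Big\}
$$
we have $M_v<1$ for all sufficiently small $v>0$. The first event has probability $1/2$, and the second has positive probability. We can therefore fix $v>0$, and then $\varepsilon\in(0,1)$, so that
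$$
\p[M_v\geq1-\varepsilon]<\frac12=\p[M_0\geq1-\varepsilon].
$$
Hence increased volatility need not increase the supremum stochastically.

Take $g(x)=(1-e^{-\lambda x})^+$ and $x=\varepsilon-1$. Stopping $X$ at $T_1$ shows that, for large $\lambda$,
$$
V_0(x)\geq\tfrac12(1-e^{-\lambda\varepsilon})>\p[M_v\geq1-\varepsilon]\geq V_v(x).
$$
On the other hand, $\hat f(y)=1-\kappa(\lambda)e^{-\lambda y}$, so $y^\ast=\lambda^{-1}\log\kappa(\lambda)$. Since $u_s\leq u_s(0)$ and $u_s$ is integrable, we have $\lambda\tilde u_s(\lambda)<u_s(0)$. Identity \eqref{logkappa} now gives $y_v^\ast>y_0^\ast$. Thus volatility strictly raises the threshold and strictly lowers the value at $x$.

The example also shows that monotonicity of the payoff is not enough in Theorem \ref{thm:main}. Use $V_v$ itself as the payoff. It is positive, bounded, continuous, and nondecreasing. Under $X^v$ immediate exercise is optimal everywhere. Under $X^0$ the value at $x$ is at least $V_0(x)>V_v(x)$, so waiting is strictly better. For this payoff increased volatility enlarges the stopping region.

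\subsection{The Running Supremum and Optimal Entry}

Although the stochastic order fails, the suprema remain ordered by all increasing concave functions of the price.

\begin{theorem}\label{thm:sup}
Let $X\in\mathcal X$, and let $\phi:[0,\infty)\to\R$ be continuous, nondecreasing, and concave as a function of the price. Then $\E[\phi(M_v)]$ is nondecreasing in $v$.
\end{theorem}
\begin{proof}
We may assume that $\phi(x)=\int_0^xh(z)dz$, where $m(z)=e^{-\theta z}h(z)$ is nonnegative, nonincreasing, and right-continuous on $(0,\infty)$. By \eqref{mollify} with $a=\theta$ and monotone convergence, it suffices to consider $h\in C_c^1([0,\infty))$ with $h'\leq\theta h$. Then $\E[\phi(M_v)]$ is locally absolutely continuous, with
$$
\frac{\partial}{\partial v}\E[\phi(M_v)]=\E\Big[u_v(0)h(M_v)+\int_0^\infty u_v(z)\,(h'-\theta h)(M_v+z)dz\Big].
$$
Indeed, for $h(z)=e^{-\lambda z}$ this is a restatement of \eqref{logkappa}, and its integrated form extends by \eqref{approx}. By part (A) of Lemma \ref{lem:kernel}, the inner integral is at least
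$$
u_v(0)\int_0^\infty e^{-\theta z}(h'-\theta h)(M_v+z)dz=-u_v(0)h(M_v).
$$
The derivative is therefore nonnegative.
\end{proof}

In an entry problem the payoff is the expected present value $r^{-1}\E[\pi(x+X_T)]$ of a nondecreasing profit flow $\pi$, so it changes with volatility. When this value is finite, the factorization identifies its representing function as $r^{-1}\E[\pi(x+I)]$. The entry threshold is the point where this function becomes positive (see \cite{BoLe} and Proposition 2.10 in \cite{ChSaTa} for the precise conditions).

\begin{corollary}
Let $X$ be any L\'evy process, and let $\pi:\R\to\R$ be nondecreasing and either convex or concave. Then $\E[\pi(x+I_v)]$ is nonincreasing in $v$ for every $x$.
\end{corollary}
\begin{proof}
The drift $-\theta vt$ can only lower the infimum, so it suffices to consider $\theta=0$. For convex $\pi$, apply Theorem \ref{thm:sup} to $-X$ and $\phi(z)=-\pi(x-z)$. For concave $\pi$ and $w>v$, construct $X^w$ by adding an independent Brownian motion to $X^v$. Then $\E[I_w\mid X^v,T]\leq I_v$, and Jensen's inequality applies.
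\end{proof}

Hence, whenever the entry threshold is determined in this way, increased volatility does not lower it. For $\theta=0$ and convex profits this happens even though volatility increases the present value of the project.

\section{Conclusions}

We studied perpetual stopping of L\'evy processes with continuous, nondecreasing, logconcave payoffs, under the growth condition \eqref{growth} in the geometric case. Increased volatility does not raise the positive part of the representing function and never lowers the exercise threshold. No other mean-preserving L\'evy noise has the latter property throughout the class. The monotonicity of the value and the stochastic monotonicity of the supremum, which accompany these conclusions for diffusions, can both fail.

Our proofs use the spatial homogeneity of both the process and the noise. They therefore do not cover the state-dependent changes in volatility treated for diffusions in \cite{AlMa}, and it would be of interest to find conditions which handle such changes together with upward jumps. Another open question is to describe, for a given noise with jumps, the underlying processes for which it postpones the exercise of every payoff in $\mathcal C$.

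\begin{thebibliography}{99}

\bibitem{Al03} L.~H.~R. Alvarez, {\em On the properties of $r$-excessive mappings for a class of diffusions}, Ann. Appl. Probab. {\bf 13} (2003), 1517--1533.

\bibitem{AlMa} L.~H.~R. Alvarez E. and P. Matom\"aki, {\em Expected supremum representation of a class of single boundary stopping problems}, arXiv:1703.05094 (2017).

\bibitem{AlMaRa} L.~H.~R. Alvarez E., P. Matom\"aki, and T.~A. Rakkolainen, {\em A class of solvable optimal stopping problems of spectrally negative jump diffusions}, SIAM J. Control Optim. {\bf 52} (2014); numbering as in arXiv:1302.4181.

\bibitem{BaBa} P. Bank and C. Baumgarten, {\em Parameter-dependent optimal stopping problems for one-dimensional diffusions}, Electron. J. Probab. {\bf 15} (2010), 1971--1993.

\bibitem{BaElKa} P. Bank and N. El Karoui, {\em A stochastic representation theorem with applications to optimization and obstacle problems}, Ann. Probab. {\bf 32} (2004), 1030--1067.

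\bibitem{BeJe} N. Bellamy and M. Jeanblanc, {\em Incompleteness of markets driven by a mixed diffusion}, Finance Stoch. {\bf 4} (2000), 209--222.

\bibitem{BoLe} S. Boyarchenko and S. Levendorski\u{\i}, {\em Irreversible Decisions under Uncertainty: Optimal Stopping Made Easy}, Springer, 2007.

\bibitem{ChSaTa} S. Christensen, P. Salminen, and B.~Q. Ta, {\em Optimal stopping of strong Markov processes}, Stochastic Process. Appl. {\bf 123} (2013), 1138--1159; numbering as in arXiv:1203.4726.

\bibitem{DeLeUt} G. Deligiannidis, H. Le, and S. Utev, {\em Optimal stopping for processes with independent increments, and applications}, J. Appl. Probab. {\bf 46} (2009), 1130--1145.

\bibitem{EkTy} E. Ekstr\"om and J. Tysk, {\em Properties of option prices in models with jumps}, Math. Finance {\bf 17} (2007), 381--397.

\bibitem{FoKn} H. F\"ollmer and T. Knispel, {\em Potentials of a Markov process are expected suprema}, ESAIM Probab. Stat. {\bf 11} (2007), 89--101.

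\bibitem{HsLiYa} S.-R. Hsiau, Y.-S. Lin, and Y.-C. Yao, {\em Logconcave reward functions and optimal stopping rules of threshold form}, Electron. J. Probab. {\bf 19} (2014).

\bibitem{Ky} A.~E. Kyprianou, {\em Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{LiYa} Y.-S. Lin and Y.-C. Yao, {\em One-sided solutions for optimal stopping problems with logconcave reward functions}, Adv. in Appl. Probab. {\bf 51} (2019); arXiv:1710.04339.

\bibitem{Pham} H. Pham, {\em Optimal stopping, free boundary, and American option in a jump-diffusion model}, Appl. Math. Optim. {\bf 35} (1997), 145--164.

\bibitem{Sato} K. Sato, {\em L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Surya} B.~A. Surya, {\em An approach for solving perpetual optimal stopping problems driven by L\'evy processes}, Stochastics {\bf 79} (2007), 337--361.

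\bibitem{Vigon} V. Vigon, {\em Votre L\'evy rampe-t-il?}, J. London Math. Soc. (2) {\bf 65} (2002), 243--256.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:stop}}\label{appA}
\begin{proof}
(A) For each $z\geq0$ the ratio
$$
\frac{g'(x+z)}{g(x)}=\alpha(x+z)\exp\Big(\int_0^z\alpha(x+s)ds\Big)
$$
is nonincreasing and right-continuous in $x$. Hence $\hat f/g$ is nondecreasing and, by monotone convergence, right-continuous. It follows that $\hat f^+$ is nondecreasing on $\R$.

Assume first that $g$ is bounded. For $x>x_g$, identity \eqref{renewal} gives
$$
\E\int g'(x+M+z)\rho(dz)=\int_0^\infty g'(x+z)\p[M>z]dz=\E[g(x+M)]-g(x).
$$
Thus $\E|\hat f(x+M)|\leq2\sup g$ and
\begin{align}\label{average}
\E[\hat f(x+M)]=g(x),\qquad x>x_g.
\end{align}
The function $J(x)=\E[\hat f^+(x+M)]$ therefore majorizes $g$ on $\R$. For any stopping time $\tau$, the strong Markov property and the lack of memory of $T$ yield
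$$
\E\big[e^{-r\tau}J(x+X_\tau);\tau<\infty\big]=\E\Big[\hat f^+\Big(x+\sup_{\tau\leq t\leq T}X_t\Big);\tau<T\Big]\leq J(x).
$$
Hence $V\leq J$.

For $y>x_g$ let $\tau_y=\inf\{t\geq0:x+X_t>y\}$. The same argument and \eqref{average} give
$$
V(x)\geq\E\big[e^{-r\tau_y}g(x+X_{\tau_y});\tau_y<\infty\big]=\E\big[\hat f(x+M);x+M>y\big].
$$
Put $y_0=\inf\{y>x_g:\hat f(y)\geq0\}$, which is less than $\infty$ by \eqref{average}. Let $y\uparrow y_0$ if $y_0>x_g$, and let $y\downarrow x_g$ otherwise. This shows that $V\geq J$, so $V=J$.

For $x>x_g$ we now have $V(x)-g(x)=\E[\hat f^-(x+M)]$. This vanishes if $\hat f(x)\geq0$. If $\hat f(x)<0$, then $\hat f<0$ on a right neighborhood of $x$, and the expectation is positive. This identifies $\Gamma$ for bounded payoffs.

For general $g$, fix $x>x_g$ and consider the bounded payoffs $g(\cdot\wedge n)\in\mathcal C$ with $n>x$. Their values at $x$ increase to $V(x)$, and their representing functions at $x$ decrease to $\hat f(x)$. Hence $V(x)=g(x)$ if and only if all these representing functions are nonnegative at $x$, that is, if and only if $\hat f(x)\geq0$.

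(B) Under \eqref{growth} the process $e^{-rt+\theta X_t}$ is a supermartingale, so $V=g$ for $g(x)=e^{\theta x}$. Part (A) gives $1-\theta\int e^{\theta z}\rho(dz)=\hat f(0)\geq0$.
\end{proof}

\section{Proof of Lemma \ref{lem:vigon}}\label{appB}
\begin{proof}
Write $\E[e^{i\xi X_t}]=e^{-t\Psi(\xi)}$, and let $\mathcal A$ be the generator of $X$. The factorization states that
$$
\kappa(-i\xi)=\frac1r\big(r+\Psi(\xi)\big)\E[e^{i\xi I}],\qquad\xi\in\R.
$$
Let $\chi$ be smooth with compact support in $(0,\infty)$, and write $\chi(x)=\int e^{i\xi x}\check\chi(\xi)d\xi$. Integrating the identity against the rapidly decreasing function $\check\chi$ and using \eqref{ladder} gives
$$
-\int\chi(y)\Lambda(dy)=\frac1r\,\E\big[(r\chi-\mathcal A\chi)(I)\big].
$$
Since $\chi$ vanishes in a neighborhood of $(-\infty,0]$, the right-hand side equals $-r^{-1}\E\int\chi(I+y)\Pi(dy)$. Such test functions determine a Radon measure on $(0,\infty)$, and the claim follows.
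\end{proof}

\section{Proof of Lemma \ref{lem:kernel}}\label{appC}
\begin{proof}
We omit the index $v$.

(A) Let $\tau$ be the first entrance time of the process into $[x-\varepsilon,x+\varepsilon]$. The strong Markov property gives
$$
\int_{x-\varepsilon}^{x+\varepsilon}u(z)dz\leq\E[e^{-r\tau}]\sup_{|y|\leq\varepsilon}\int_{y-\varepsilon}^{y+\varepsilon}u(z)dz.
$$
By \eqref{growth} and optional sampling, $\E[e^{-r\tau}]\leq1\wedge e^{-\theta(x-\varepsilon)}$. Dividing by $2\varepsilon$ and letting $\varepsilon\downarrow0$ proves the bound for $u$. Since $u$ integrates to $1/r$, it follows that $u(0)>0$. The bounds for $k$ follow from \eqref{kernel}.

(B) The variable $X_T$ has density $ru$. Convolve \eqref{renewal} with the law of $I$, and let $M'$ be a copy of $M$ independent of $I$. For almost all $x>0$ we obtain
$$
r(\rho*u)(x)=\p[I\leq x<I+M']=\p[X_T>x].
$$
The function $\rho*u$ is continuous on $\R$. Indeed, $u$ is continuous, bounded, and integrable, while $\bar\Lambda$ is integrable on $(0,1]$ and bounded on $(1,\infty)$. Hence, for every $x\geq0$,
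\begin{align}\label{conv}
Du(x)+\int_0^x\bar\Lambda(z)u(x-z)dz+Q(x)=\int_x^\infty u(z)dz,
\end{align}
where $Q(x)=\int_0^\infty\bar\Lambda(x+s)u(-s)ds$. By Tonelli's theorem, $Q(x)=\int_x^\infty\ell(z)dz$ with
$$
\ell(z)=\int_{(z,\infty)}u(z-y)\Lambda(dy)=u(0)\bar\Lambda(z)-k(z).
$$
Take Laplace transforms in \eqref{conv}, multiply by $\lambda$, and then use \eqref{conv} at $x=0$. This yields
$$
\kappa(\lambda)\tilde u(\lambda)=\int_0^\infty u(z)dz-\lambda\tilde Q(\lambda)=Du(0)+Q(0)-\lambda\tilde Q(\lambda)=Du(0)+\tilde\ell(\lambda).
$$
The last expression equals $u(0)\tilde\rho(\lambda)-\tilde k(\lambda)$.
\end{proof}

\end{document}
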